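# Three Pretraining Tasks Can Make a Linear Transformer Universally Robust, and Two Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial pretraining can produce a transformer that adapts robustly to unseen tasks, but it is unclear how many tasks it needs. Kumano et al. (2025) obtained such a *universally robust* single-layer linear transformer from $d$ tasks in dimension $d$. They conjectured that the number of tasks is set by the number of coordinates that may carry a robust feature. In this study, we determine this number for their model, loss, and weight constraint. For every $d\ge4$, three explicit tasks make their robust parameters the unique global minimizer. Two tasks can improve the robustness threshold of standard pretraining by only a constant factor. For tasks with two feature strengths and at most $r$ robust features each, the optimal number is $\Theta\big(\frac dr\frac{\log d}{\log(2d/r)}\big)$. We also identify two conditions behind these savings. With $m$ tasks, the widest interval of training budgets that yields the robust parameters has relative length $\Theta(d^{-2/(m-2)})$. Moreover, the nonnegativity of the weights is essential: over $[-1,1]$ instead of $[0,1]$, long-context pretraining needs $d-O(1)$ tasks.

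## 1 Introduction

Small input perturbations can change the predictions of an accurate classifier (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) counters them, but it is expensive and is normally repeated for each task.

Kumano et al. (2025) showed that this expense can be paid once. They adversarially pretrained a single-layer linear transformer and proved that it classifies perturbed queries from unseen tasks, given only clean demonstrations. Suppose that a test task has $s$ robust features, each $R$ times as large as the non-robust ones. The standardly pretrained model tolerates about $Rs$ non-robust features, and the adversarially pretrained model tolerates about $R^2s$. We call these the *linear* and *quadratic* thresholds.

Their pretraining uses one task for each of the $d$ coordinates. In their Appendix C.2, they conjecture that the required number of tasks depends on the number of potentially robust directions. If so, the cost of a robust foundation model would grow with the variety of features that its users rely on. This leads to our question: *How few adversarial pretraining tasks can provide universal robustness?*

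In this study, we show that the answer in their setting is three, regardless of the dimension. The learned key–query matrix is obtained by thresholding a matrix whose rank is at most the number of tasks. Thresholding can turn a rank-three matrix into the identity, which is the matrix of the robust model.

We make the following contributions:

- We construct three tasks whose unique global minimizer is the robust model of Kumano et al., which disproves the conjecture. With two tasks, the threshold stays linear (Theorems 3.3 and 3.4).
- For tasks of their form with up to $r$ robust features, we find the optimal number of tasks, up to constants, at every robustness level between the two thresholds. For $r=\Theta(d)$, a total of $O(\log d)$ labeled examples recovers the robust model exactly (Theorem 3.5).
- We determine how precisely the training budget must be tuned for each number of tasks (Theorem 3.6). We also prove that the conjectured dependence on $d$ is unavoidable for signed weights (Theorem 3.7).

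| Weights | Pretraining tasks | Tasks needed for the quadratic threshold |
|---|---|---|
| $[0,1]$ | one robust feature each | $\Theta(d)$ |
| $[0,1]$ | two strengths, at most $r$ robust features each | $\Theta\big(\frac dr\frac{\log d}{\log(2d/r)}\big)$ |
| $[0,1]$ | arbitrary positive strengths | exactly $3$ |
| real, with weight decay | arbitrary, long contexts | $\Omega(d)$ |
| $[-1,1]$ | arbitrary, long contexts | at least $d-O(1)$ |

The table counts the tasks needed for every global minimizer to attain the threshold, for large $R$.

## 2 Related Work

**Robust In-Context Learning.** We take the model, loss, and target parameters from Kumano et al. (2025), whose data model follows Tsipras et al. (2019). Their Theorem 3.4 obtains the target parameters from $d$ tasks at a single training budget. Kumano (2026) studied deep linear transformers on randomly rotated Gaussian mixtures under $\ell_2$ attacks. That work bounds the excess robust error after $T$ random tasks by $O(T^{-1/2}+N^{-1})$, where $N$ is the context length and the constant may depend on $d$. These guarantees do not determine the least number of tasks.

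**Task Diversity.** Raventós et al. (2023) observed a task diversity threshold for in-context regression. For linear attention, Lu et al. (2024) located it at a number of tasks proportional to the dimension. Wu et al. (2024) and Frei and Vardi (2025) bounded the clean error in terms of the number of random tasks. Cole et al. (2024) gave a diversity condition for matrix-valued tasks. In this study, the pretrainer chooses the tasks, and the model must be robust on every test task.

**Origins of the Techniques.** Points on a circle realize the sign pattern of the identity in rank three. This fact is classical in communication complexity (Paturi and Simon, 1986), and nonnegativity gives related savings in sparse recovery (Donoho and Tanner, 2005). Our sparse tasks use set systems with small intersections (Nisan and Wigderson, 1994), and the matching count follows the theory of separating systems (Katona, 1966). Theorem 3.6 adapts the pigeonhole argument of Behrend (1946) and the normal-displacement argument of Dudley (1974). Deleting heavy indices after a Grothendieck factorization is also standard (see Tropp, 2009). The additional work here is to control the jointly trained value weights, and to turn structure in the learned matrix into a test task on which the model fails.

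## 3 Theoretical Results

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The all-ones vector is $\mathbf 1$, and the indicator vector of a set $S$ is $\mathbf 1_S$. Logarithms are natural. A subscript $\lambda$ on $O$ or $\Theta$ allows the constants to depend on $\lambda$.

### 3.1 Problem Setup

**Transformer.** A prompt contains $N\ge1$ clean demonstrations $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$ and a perturbed query $x+\Delta$. We give the label coordinate the index $0$ and put $z_n=(1,y_nx_n)$. The single-layer linear transformer of Kumano et al. predicts

$$f=b^\top\hat GA(x+\Delta),\qquad \hat G=\frac1N\sum_{n=1}^Nz_nz_n^\top .$$

Here $b\in\mathbb R^{d+1}$ is the label row of the value matrix $P$, and $A\in\mathbb R^{(d+1)\times d}$ consists of the feature columns of the key–query matrix $Q$. No other entry affects the prediction, so uniqueness always refers to $(b,A)$.

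Their standard and adversarial solutions are $(\mathbf 1,A^{\rm std})$ and $(\mathbf 1,A^{\rm adv})$. Every entry of $A^{\rm std}$ is one. The entry $A^{\rm adv}_{jk}$ is one if $j=k$ and zero otherwise.

**Training Data Distributions.** We pretrain on tasks $\mathcal D_1,\dots,\mathcal D_m$. Unless stated otherwise, they satisfy the following condition, as the tasks of Kumano et al. do.

> **Assumption 3.1 (Aligned tasks).** In each task, $y$ is uniform on $\{\pm1\}$, $x$ has finite second moments, and $yx_j>0$ almost surely for every $j\in[d]$.

The features may be arbitrarily dependent. Let $G^t=\mathbb E_{\mathcal D_t}[zz^\top]$. The *long-context limit* replaces $\hat G$ by $G^t$ on task $t$.

**Pretraining.** With all examples of a prompt drawn independently from one task, the problem is

$$\min_{b\in[0,1]^{d+1},\ A\in[0,1]^{(d+1)\times d}}\ \mathcal L(b,A),\qquad \mathcal L=\frac1m\sum_{t=1}^m\mathbb E_{\mathcal D_t}\Big[\max_{\|\Delta\|_\infty\le\epsilon}-yf\Big].\tag{1}$$

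This is the problem of Kumano et al., with only the tasks changed.

**Test Data Distributions.** Whenever we recover $(\mathbf 1,A^{\rm adv})$, their Theorem 3.6 applies unchanged, including to noisy test tasks. For lower bounds, a small part of their test class suffices.

Fix $s\in[d]$ and scales $\alpha,\beta>0$ with $R=\alpha/\beta>2$. Let $\mathcal T$ contain the tasks $x=y\mu$ in which $\mu_j=\alpha$ on some set of $s$ coordinates and $\mu_j\in\{\beta/2,\beta\}$ elsewhere. The test budget is $2\beta$. On such a task, with $z=(1,\mu)$, every prompt has the same worst-case margin

$$w^\top\mu-2\beta\|w\|_1,\qquad w=(b^\top z)A^\top z.\tag{2}$$

We call $(b,A)$ *robust on $\mathcal T$* if (2) is positive for every task in $\mathcal T$. Otherwise, its robust accuracy on some task is zero for every $N$. Substitution gives the two thresholds:

$$(\mathbf 1,A^{\rm std})\text{ is robust}\iff d<\frac{s(2R-1)}3,\qquad (\mathbf 1,A^{\rm adv})\text{ is robust}\iff d<s(R-1)^2 .$$

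### 3.2 Pretraining as Thresholding

Define the *profile* of feature $k$ as $v_k=(\mathbb E_{\mathcal D_t}[yx_k])_{t\in[m]}$, and let $g_j(b)=((G^tb)_j)_{t\in[m]}$. For $i,j\in\{0,\dots,d\}$ and $k\in[d]$, set

$$H_{ijk}=\sum_tG^t_{ij}(v_{k,t}-\epsilon),\qquad \Phi_{jk}(b)=\sum_ib_iH_{ijk}=\langle g_j(b),v_k-\epsilon\mathbf 1\rangle .$$

Let $V(b)=\sum_{j,k}\Phi_{jk}(b)_+$, and let $A(b)$ be the zero–one matrix that marks the positive entries of $\Phi(b)$. The next lemma extends the reduction behind Lemma 3.3 of Kumano et al.

> **Lemma 3.2 (Thresholding).** On the domain of (1), $-m\mathcal L=\sum_{j,k}A_{jk}\Phi_{jk}(b)$. Moreover:
>
> 1. Some global minimizer has the form $(b,A(b))$ with binary $b$.
> 2. If a binary $b$ has larger $V$ than every other binary vector and $\Phi(b)$ has no zero entry, then $(b,A(b))$ is the unique global minimizer.
> 3. For all but finitely many $\epsilon$, every global minimizer has $b=0$ or $A=A(b')$ for a nonzero binary $b'$.

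Appendix A contains the proof. The matrix $\Phi(b)$ has rank at most $m$, but $A(b)$ can have full rank. A suitable sign pattern at $b=\mathbf 1$ is not enough, because changing $b$ reweights the tasks and may lower the loss.

### 3.3 Three Tasks and Two Tasks

**Three Tasks Provide Universal Robustness.** We let the feature strengths follow three shifted sinusoids.

> **Theorem 3.3 (Three tasks suffice).** Let $d\ge4$ and $\cos(2\pi/d)<\gamma<1$. Let $\zeta_1,\dots,\zeta_d$ be i.i.d. positive variables with mean one and finite variance, independent of $y$. For a scale $\kappa>0$, define tasks $t=1,2,3$ and a budget by
>
> $$yx_j=\kappa\Big(2+\cos\Big(\frac{2\pi j}d-\frac{2\pi t}3\Big)\Big)\zeta_j,\qquad \epsilon=\kappa\Big(2+\frac\gamma4\Big).$$
>
> 1. For all sufficiently small $\kappa$ and every $N\ge1$, the unique global minimizer of (1) is $(\mathbf 1,A^{\rm adv})$.
> 2. If $\zeta_j\equiv1$, part 1 also holds with $-yf$ replaced by any convex, strictly decreasing function of $yf$.
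> 3. If $\zeta_j\equiv1$, then for every $\kappa>0$, $A^{\rm adv}$ is the unique minimizer with $b=\mathbf 1$ fixed. Projected gradient descent on both parameters, started at $(\mathbf 1,0)$ with any constant step size, reaches $(\mathbf 1,A^{\rm adv})$ in finitely many steps.

Appendix B contains the proof. The scale $\kappa$ multiplies both the inputs and the budget, so it only sets the unit in which the pretraining inputs are measured. Test inputs need no rescaling.

**Two Tasks Leave the Threshold Linear.** The next result excludes every robust solution, including those different from $A^{\rm adv}$.

> **Theorem 3.4 (Two tasks do not suffice).** Let $m\le2$ and $d\ge20Rs$. For every $\epsilon\ge0$, some global minimizer of (1) is not robust on $\mathcal T$. For all but finitely many $\epsilon$, no global minimizer is robust on $\mathcal T$. In the long-context limit, the first conclusion holds for arbitrary tasks with finite second moments.

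Appendix C contains the proof. The exceptional budgets come from ties. For example, if every feature mean equals $\epsilon$, then all parameters minimize (1).

> **(Informal restatement of Theorems 3.3 and 3.4)** Whenever $20Rs\le d<s(R-1)^2$, the least number of tasks that forces universal robustness is exactly three.

### 3.4 Tasks with Two Feature Strengths

We now keep the strict separation between robust and non-robust features used by Kumano et al. Fix $0<\lambda<1$. For $S\subset[d]$, the task $\mathcal D_S$ has $yx_j=1$ for $j\in S$, and its other $yx_j$ are independent and uniform on $[0,\lambda]$. We call it *$r$-sparse* if $|S|\le r$. Their tasks are $\mathcal D_{\{1\}},\dots,\mathcal D_{\{d\}}$.

Let $m^*$ be the least number of $r$-sparse tasks such that, for some $\epsilon$, every global minimizer of (1) is robust on $\mathcal T$.

> **Theorem 3.5 (Optimal number of sparse tasks).** There is a constant $C_\lambda$ such that the following hold for every $r\in[d]$.
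>
> 1. If $C_\lambda Rs\le d<s(R-1)^2$, then
> $$m^*=\Theta_\lambda\left(\frac dr\left(1+\frac{\log\big(d^2/(R^2s)\big)}{\log(2d/r)}\right)\right).$$
> 2. If $d\ge C_\lambda$, there are $O_\lambda\big(\frac dr\frac{\log d}{\log(2d/r)}\big)$ $r$-sparse tasks and a budget for which $(\mathbf 1,A^{\rm adv})$ is the unique global minimizer. With probability at least $1-1/d$, the same holds for the empirical loss on $O_\lambda((d/r)^2\log d)$ prompts in total, for any $N\ge1$.

Appendix D contains the proof. No rescaling is used in this theorem.

*The need for $d$ tasks comes from sparsity.* For $r=1$, the formula gives $\Theta(d)$, so Kumano et al. used the right order of tasks for their family. For $r=\Theta(d)$, the quadratic threshold takes $\Theta(\log d)$ tasks. With $N=1$, the whole pretraining set then consists of $O(\log d)$ labeled examples.

### 3.5 Conditions Behind the Savings

**Fewer Tasks Require a More Precise Budget.** We say that a task family has *window* $\delta$ if $(\mathbf 1,A^{\rm adv})$ is the unique global minimizer for all $\epsilon$ in a closed interval of length $\delta\max_{k,t}v_{k,t}$. Let $\delta^*(m,d)$ be the supremum of the windows over all families of $m$ aligned tasks.

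> **Theorem 3.6 (Task–precision trade-off).** There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $d\ge2$,
>
> $$c\,d^{-2/(m-2)}\le\delta^*(m,d)\le C\,d^{-2/(m-2)} .$$

Appendix E contains the proof. Three tasks require relative precision of order $d^{-2}$, and four require $d^{-1}$. A small constant window takes $\Theta(\log d)$ tasks.

**Signed Weights Require Many Tasks.** Kumano et al. chose the range $[0,1]$ over $[-1,1]$ for ease of analysis. This choice turns out to decide their conjecture.

> **Theorem 3.7 (Signed weights).** Consider the long-context limit for $m\le d$ arbitrary tasks with finite second moments. Take any loss that depends only on the predictors for these tasks.
>
> 1. Suppose that $A$ is unconstrained and a positive multiple of $\|A\|_F^2$ is added to the loss, along with any penalty on $b$. A global minimizer can be robust on $\mathcal T$ only if $d<40R\sqrt{s(s+m)}$.
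> 2. Suppose that the weights lie in $[-1,1]$, a minimizer exists, and $d\ge20Rs$. If every global minimizer is robust on $\mathcal T$, then $d\sqrt{d-m}<150R^2s$.

Appendix F contains the proof. For $d=\Theta(R^2s)$ and large $R$, the two parts give $m=\Omega(d)$ and $m\ge d-O(1)$.

## 4 Conclusion and Limitations

We determined how many pretraining tasks the universally robust transformer of Kumano et al. needs. The number is three for freely chosen feature strengths, and it ranges from order $\log d$ to order $d$ for two strengths. The savings depend on nonnegative weights, and the fewest tasks require the most precise training budget.

Our results are theoretical and concern one linear attention layer under $\ell_\infty$ attacks. The tasks are designed, and three natural datasets need not behave like them. Joint global optimality in Theorem 3.3 is proved for a small input scale. The construction for Theorem 3.6 also uses a small scale, together with features of large relative variance. At finite context length, Theorem 3.4 requires aligned tasks. For signed weights, we prove only lower bounds. The constants are not optimized, and $C_\lambda$ is large.

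## A Proof of Lemma 3.2 (Thresholding)

The vector $w=A^\top\hat Gb$ is nonnegative, so the worst-case margin is $w^\top(yx-\epsilon\mathbf 1)$. The query is independent of the demonstrations, which gives the formula for $\mathcal L$.

Maximizing $-m\mathcal L$ over $A$ gives $V(b)$. This function is convex, so it attains its maximum at a vertex, which proves part 1. If only one vertex is optimal, convexity makes it the only optimal $b$. The optimal $A$ is then unique when $\Phi(b)$ has no zero entry, which proves part 2.

For nonzero binary $b'$, the vector $g_j(b')$ has positive entries, so $\Phi_{jk}(b')$ is strictly decreasing in $\epsilon$. Exclude the finitely many budgets at which one of these numbers vanishes. Let $(b,A)$ be a minimizer with $b\ne0$, and let $b'$ be the indicator of the support of $b$. The loss is linear in $b$, and the coefficient of each fractional $b_i$ is zero by optimality. Thus $(b',A)$ is also a minimizer, and $A=A(b')$. ∎

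## B Proof of Theorem 3.3 (Three Tasks)

We first show how to turn a sign pattern into a global minimizer. For $u_1,\dots,u_d\in(0,\infty)^m$ and $\bar\epsilon>0$, put $u_0=\mathbf 1$ and define

$$T_{jk}=\langle u_j,u_k-\bar\epsilon\mathbf 1\rangle,\qquad \Lambda_t=\sum_{k=1}^du_{k,t}(u_{k,t}-\bar\epsilon).$$

> **Lemma B.1.** Let $d\ge2$, and let $J\subset(0,\infty)$ be compact. Suppose that, for every $\bar\epsilon\in J$ and $k\in[d]$, we have $T_{kk}>0$ and $T_{jk}<0$ for all $j\in\{0,\dots,d\}\setminus\{k\}$. Define task $t$ by $yx_j=\kappa u_{j,t}\zeta_j$, where the $\zeta_j$ are i.i.d. and positive, with mean one and variance $\sigma^2$. Suppose that either all $\Lambda_t$ are positive on $J$, or $\sigma$ is sufficiently large. Then, for all sufficiently small $\kappa$ and all $\epsilon\in\kappa J$, the unique global minimizer is $(\mathbf 1,A^{\rm adv})$.

*Proof.* Let $c>0$ be the minimum of all $|T_{jk}|$ over $J$. For $\epsilon=\kappa\bar\epsilon$ and $i,j,k\in[d]$,

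$$H_{00k}=\kappa T_{0k},\qquad H_{0jk}=H_{j0k}=\kappa^2T_{jk},\qquad H_{ijk}=O(\kappa^3),$$

uniformly over $J$, with $d$, the $u_j$, and $\sigma$ held fixed. For $i\in[d]$, we also have

$$\sum_kH_{ikk}=\kappa^3\Big(\sum_tu_{i,t}\Lambda_t+\sigma^2\sum_tu_{i,t}^2(u_{i,t}-\bar\epsilon)\Big).\tag{A1}$$

The last sum equals $\sum_tu_{i,t}(u_{i,t}-\bar\epsilon)^2+\bar\epsilon T_{ii}\ge\bar\epsilon c$. Hence (A1) is positive under either hypothesis. We now compare the binary vectors $b$ for small $\kappa$.

**Case $b_0=1$.** Here $\Phi_{0k}=\kappa T_{0k}+O(\kappa^2)$, and $\Phi_{jk}=\kappa^2T_{jk}+O(\kappa^3)$ for $j\in[d]$. No entry vanishes, $A(b)=A^{\rm adv}$, and

$$V(b)=\kappa^2\sum_kT_{kk}+\sum_{i=1}^db_i\sum_kH_{ikk}.$$

By (A1), this is uniquely maximized at $b=\mathbf 1$.

**Case $b_0=0$.** If $I\subset[d]$ is the support of $b$, then

$$V(b)=\kappa^2\sum_k\Big(\sum_{i\in I}T_{ik}\Big)_++O(\kappa^3).$$

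The $k$-th summand is at most $T_{kk}$, and it is at most $T_{kk}-c$ unless $I=\{k\}$. Since $d\ge2$, some $k$ has $I\ne\{k\}$. Thus $V(b)\le V(\mathbf 1)-c\kappa^2+O(\kappa^3)<V(\mathbf 1)$.

Lemma 3.2(2) completes the proof. ∎

**Part 1.** Take $u_{j,t}=2+\cos(2\pi j/d-2\pi t/3)$ and $\bar\epsilon=2+\gamma/4$. Summing cosines over equally spaced angles gives, for $j,k\in[d]$,

$$T_{jk}=\frac32\Big(\cos\frac{2\pi(j-k)}d-\gamma\Big),\qquad T_{0k}=-\frac{3\gamma}4,\qquad \Lambda_t=\frac{d(1-\gamma)}2 .$$

Since $0\le\cos(2\pi/d)<\gamma<1$, Lemma B.1 applies with $J=\{\bar\epsilon\}$.

**Part 2.** The worst-case margin $M_t$ on task $t$ is now deterministic. For a convex, strictly decreasing loss $\varphi$,

$$\frac13\sum_t\varphi(M_t)\ge\varphi\Big(\frac13\sum_tM_t\Big).$$

By part 1, $(\mathbf 1,A^{\rm adv})$ uniquely minimizes the right-hand side. Equality holds there, because $M_t=(1+2\kappa d)\kappa^2\Lambda_t$ does not depend on $t$.

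**Part 3.** In all three tasks, $\mathbf 1^\top z=1+2\kappa d$. Hence $\Phi_{0k}(\mathbf 1)=(1+2\kappa d)\kappa T_{0k}$, and $\Phi_{jk}(\mathbf 1)=(1+2\kappa d)\kappa^2T_{jk}$ for $j\in[d]$. The entries with $j=k$ are equal and positive, and all others are negative. This proves the first claim.

At $(\mathbf 1,\tau A^{\rm adv})$ with $\tau\in[0,1]$, the derivative of $-m\mathcal L$ in $b_i$ is $\tau\sum_kH_{ikk}\ge0$. Each projected step therefore keeps $b=\mathbf 1$ and raises $\tau$ by a fixed amount, until $\tau=1$. ∎

## C Proof of Theorem 3.4 (Two Tasks)

Let $a^\top$ be row $0$ of $A$, and let $B$ be the remaining $d\times d$ block. From here on, we write

$$\|B\|=\max_{x,x'\in[-1,1]^d}x^\top Bx' .$$

All our robustness lower bounds rest on the following necessary condition.

> **Lemma C.1.** Let $(b,A)$ be any real parameters that are robust on $\mathcal T$. There is a diagonal matrix $D$ with entries in $[0,1]$ such that every random $s$-subset $S\subset[d]$ with $\max_j\mathbb P(j\in S)\le1/(10R)$ satisfies
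>
> $$\|B\|<8R^2\,\mathbb E\,|\mathbf 1_S^\top DB\mathbf 1_S| .$$

*Proof.* Put $h(\xi)=a/\beta+B^\top\xi$. Consider a test task with mean $\beta\xi$ and robust set $S$. The vector $w$ in (2) is a scalar multiple of $h(\xi)$, and the margin is at most $\beta(R|\mathbf 1_S^\top w|-\|w\|_1)$. Robustness therefore implies

$$\|h(\xi)\|_1<R\,|\mathbf 1_S^\top h(\xi)| .\tag{A2}$$

Let $\xi^*$ maximize $\|h(\xi)\|_1$ over $\{1/2,1\}^d$, and call the maximum $W$. For every sign vector $\sigma$,

$$h\big(\tfrac34\mathbf 1+\tfrac14\sigma\big)-h\big(\tfrac34\mathbf 1-\tfrac14\sigma\big)=\tfrac12B^\top\sigma ,$$

so $\|B\|\le4W$.

Set $D=\operatorname{diag}(1-\xi_j^*/R)$ and $\xi_S=\xi^*+RD\mathbf 1_S$. Then $\beta\xi_S$ is the mean of a task in $\mathcal T$ with robust set $S$. Jensen's inequality gives

$$\mathbb E\|h(\xi_S)\|_1\ge W-R\,\|B^\top D\,\mathbb E\mathbf 1_S\|_1\ge W-\frac{\|B\|}{10}\ge\frac{6W}{10}.$$

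On the other hand,

$$R\,\mathbb E|\mathbf 1_S^\top h(\xi_S)|\le\frac W{10}+R^2\,\mathbb E|\mathbf 1_S^\top DB\mathbf 1_S| .$$

Averaging (A2) shows that the last term exceeds $W/2\ge\|B\|/8$. ∎

We will use one elementary estimate. Let $S$ be a uniform $s$-subset of a set $U$ of size $u$. Then $\mathbb E\mathbf 1_S\mathbf 1_S^\top=(s/u-p)I+p\mathbf 1\mathbf 1^\top$ on $U$, where $0\le p\le s^2/u^2$. Thus every matrix $F$ on $U$ that is entrywise nonnegative or positive semidefinite satisfies

$$\mathbb E\,\mathbf 1_S^\top F\mathbf 1_S\le\frac su\operatorname{tr}F+\frac{s^2}{u^2}\mathbf 1^\top F\mathbf 1 .\tag{A3}$$

**Ordered Matrices Are Not Robust.** Call a nonnegative $B$ *ordered* if, apart from some indices whose rows are zero, $[d]$ splits into at most four lists such that every column is monotone along each list.

In an ordered matrix, if $k$ belongs to a list, then $B_{jk}\ge B_{kk}$ either for all $j$ before $k$ in that list or for all $j$ after it. Remove from $[d]$ the first and last $\lfloor d/16\rfloor$ members of each list. The remaining set $U$ has at least $d/2$ elements, and each column $k\in U$ has sum at least $dB_{kk}/16$. Since $\|B\|$ is the sum of all entries, $\operatorname{tr}B_{UU}\le16\|B\|/d$.

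Suppose that such a model is robust and $d\ge20Rs$. Since $0\le DB\le B$ entrywise, Lemma C.1 and (A3) give

$$\|B\|<8R^2\,\frac{32s+4s^2}{d^2}\,\|B\|\le\frac{288}{400}\|B\| ,$$

which is impossible.

**Aligned Tasks.** We may assume $m=2$, duplicating the task if $m=1$. A minimizer with $b=0$ outputs zero and is not robust. For nonzero binary $b'$, the vectors $g_j(b')$ lie in the positive quadrant. List them by angle. The sign of a linear functional is monotone along this list, so the feature block of $A(b')$ is ordered. Parts 1 and 3 of Lemma 3.2 give the two conclusions.

**Arbitrary Tasks in the Long-Context Limit.** Fix a minimizer $(b,A)$ and write $g_j=g_j(b)\in\mathbb R^2$. Column $k$ of $A$ maximizes

$$\min_{\|\psi-v_k\|_\infty\le\epsilon}\ \Big\langle\psi,\sum_jA_{jk}g_j\Big\rangle$$

over $[0,1]^{d+1}$. Set $A_{jk}=0$ whenever $g_j=0$. For indices whose $g_j$ lie on a common ray, replace the entries $A_{jk}$ by their average with weights $\|g_j\|_2$. These changes preserve $\sum_jA_{jk}g_j$.

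By the minimax theorem, there is a $\psi_k$ such that the optimal value is the maximum of $\sum_jA_{jk}\langle\psi_k,g_j\rangle$, and every optimal column attains this maximum. If $\psi_k=0$, the value is zero, and we replace the column by zero. Otherwise, the column equals one on an open half-plane, equals zero on the opposite one, and is constant on each boundary ray.

List the features by angle within each of the four half-open quadrants. Every column is monotone along each list, so this minimizer is ordered and is not robust. ∎

## D Proof of Theorem 3.5 (Sparse Tasks)

Put $\nu=\lambda/2$, $\eta=\nu^2/16$, $C_\lambda=25/\eta^2$, and $K_0=d^2/(R^2s)$. Note that $C_\lambda>10^5$.

### D.1 Lower Bound

We use the factorization form of Grothendieck's inequality (see Pisier, 2012). For every real square matrix $F$, there are probability vectors $p,p'$ such that, for all $x,x'$,

$$|x^\top Fx'|\le2\|F\|\Big(\sum_jp_jx_j^2\Big)^{1/2}\Big(\sum_jp'_jx_j'^2\Big)^{1/2}.$$

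> **Lemma D.1.** Suppose that real parameters $(b,A)$ are robust on $\mathcal T$, and that some principal submatrix of $B$ of order at least $d/2$ has rank at most $K$. Then $d<40R\sqrt{s(s+K)}$.

*Proof.* We may assume $d\ge40Rs$. Apply the factorization to $DB$, noting that $\|DB\|\le\|B\|$. From the given submatrix, delete the indices with $p_j>8/d$ or $p'_j>8/d$. The remaining set $U$ has size $u\ge d/4$. The matrix $(DB)_{UU}$ has rank at most $K$ and operator norm at most $16\|B\|/d$.

Let $F$ be the matrix absolute value of its symmetric part. Then $F$ is positive semidefinite, has rank at most $2K$, and obeys the same norm bound. For a uniform $s$-subset $S$ of $U$, (A3) gives

$$\mathbb E|\mathbf 1_S^\top DB\mathbf 1_S|\le\mathbb E\,\mathbf 1_S^\top F\mathbf 1_S\le\frac su(2K+s)\frac{16\|B\|}d\le\frac{128s(s+K)}{d^2}\|B\| .$$

Lemma C.1 now forces $\|B\|>0$ and $d^2<1024R^2s(s+K)$. ∎

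Suppose that every minimizer for $\mathcal D_{S_1},\dots,\mathcal D_{S_m}$ is robust, and take one of the form $(b,A(b))$. Its column $k$ depends only on the profile $v_k$, and hence only on the pattern $\{t:k\in S_t\}$.

At least $d/2$ features belong to at most $\omega=2mr/d$ of the sets. Let $K$ be the number of distinct patterns among these features. Then

$$K\le\sum_{i\le\omega}\binom mi\le\Big(\frac dr\Big)^{\omega}\Big(1+\frac rd\Big)^m\le\Big(\frac{2d}r\Big)^{\omega}.$$

Lemma D.1 gives $K_0<1600(s+K)$. Since $K_0\ge C_\lambda^2s$, it follows that $K>K_0/3200\ge\sqrt{K_0}>1$. Therefore $\omega\ge1$ and $\omega\log(2d/r)\ge\frac12\log K_0$. These two inequalities give the lower bound on $m^*$.

### D.2 Upper Bound

**Construction.** For part 2, let $\rho=1$. For part 1, let

$$\rho=\max\big\{1,\ \min\{r,\lfloor R^2s/(4d)\rfloor\}\big\}.$$

In both cases, $\rho\le r$ and $d/\rho\ge C_\lambda$. Split $[d]$ into $K=\lceil d/\rho\rceil$ classes of size at most $\rho$. Write $j\sim k$ if $j$ and $k$ share a class. The label index $0$ belongs to no class. Define

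$$q=\max\Big\{\Big\lceil\frac K{\lfloor r/\rho\rfloor}\Big\rceil,\ \Big\lceil\frac{e^2}{\eta^2}\Big\rceil\Big\},\qquad \ell=\Big\lceil\frac{6\log K}{\eta\log q}\Big\rceil .$$

Then $d/r\le q\le K$ and $q=O_\lambda(d/r)$.

Take $\ell$ independent uniform partitions of the classes into $q$ blocks whose numbers of classes differ by at most one. Each block contains at most $r$ features. Two given classes share a block of one partition with probability at most $1/q$. They do so in at least $\eta\ell$ partitions with probability at most

$$\Big(\frac e{\eta q}\Big)^{\eta\ell}\le q^{-\eta\ell/2}\le K^{-3}.$$

By a union bound, we can fix partitions in which this happens for no pair of classes.

The blocks are our sets $S_t$. Since $q^2\ge2d/r$, their number is

$$m=q\ell=O_\lambda\Big(\frac dr\,\frac{\log K}{\log(2d/r)}\Big).$$

In part 2, $K=d$. In part 1, $K\le2d/\rho\le\max\{2d/r,16K_0\}$. Both give the claimed number of tasks.

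**Signs of the Coefficients.** Choose $\epsilon=\nu+(1-\nu)\theta/q$ with any $\theta\in[5/4,3/2]$. Then $H_{ijk}=(1-\nu)\ell\,h_{ijk}$, where

$$h_{ijk}=\frac1\ell\sum_{t:\,k\in S_t}G^t_{ij}-\frac\theta m\sum_tG^t_{ij}.$$

Let $\Gamma$ be the moment matrix of $\mathcal D_\emptyset$. Its entries are $\Gamma_{00}=1$, $\Gamma_{0j}=\nu$, $\Gamma_{jj}=4\nu^2/3$, and $\Gamma_{ij}=\nu^2$ for distinct features $i,j$. All are at least $16\eta$.

We have $\Gamma_{ij}\le G^t_{ij}\le1$, with equality on the left unless $i$ or $j$ lies in $S_t$. The average of $G^t_{ij}$ over all tasks therefore lies in $[\Gamma_{ij},\Gamma_{ij}+2/q]$. There are two cases.

- If $k\not\sim i$ and $k\not\sim j$, at most $2\eta\ell$ of the sets containing $k$ contain $i$ or $j$. Hence $h_{ijk}\le2\eta-\Gamma_{ij}/4\le-2\eta$.
- Otherwise, each set containing $k$ contains $i$ or $j$, and then $G^t_{ij}\ge2\Gamma_{ij}$ because $\nu<1/2$. Hence $1\ge h_{ijk}\ge\Gamma_{ij}/2-3/q\ge2\eta$.

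We use only the weaker bounds

$$h_{ijk}\in[\eta,2]\ \text{ if }k\sim i\text{ or }k\sim j,\qquad h_{ijk}\le-\eta\ \text{ otherwise.}\tag{A4}$$

**Optimization of $b$.** Measure $\Phi$ and $V$ in units of $(1-\nu)\ell$, and let $b=\mathbf 1_I$.

If $|I|>3\rho/\eta$, then $\Phi_{jk}\le2\rho-\eta(|I|-\rho)<0$ for $j\not\sim k$, and $\Phi_{jk}>0$ for $j\sim k$. Thus $V(b)=\sum_{i\in I}\sum_{j\sim k}h_{ijk}$, which strictly increases with $I$. There are at least $d^2/K\ge d\rho/2$ ordered pairs $j\sim k$, so

$$V(\mathbf 1)\ge\eta(d+1)d\rho/2 .$$

Now suppose that $|I|\le3\rho/\eta$. For each $i$, at most $2\rho(d+1)$ of the entries $h_{ijk}$ are positive. Hence $V(b)\le12\rho^2(d+1)/\eta$. This is less than $V(\mathbf 1)$ because $d/\rho\ge25/\eta^2$.

By Lemma 3.2(2), the unique minimizer has $b=\mathbf 1$, and $A$ is the indicator of the relation $j\sim k$.

**Robustness.** If $\rho=1$, this minimizer is $(\mathbf 1,A^{\rm adv})$, which is robust for $d<s(R-1)^2$.

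If $\rho>1$, then $\rho d\le R^2s/4$ and $\rho\le R/4$. For a test task and a class $E$, let $M_E=\sum_{j\in E}\mu_j/\beta$, and let $s_E$ count the robust features in $E$. When $s_E\ge1$, we have $M_E-|E|\ge3Rs_E/4$. The margin (2) is a positive multiple of

$$\sum_EM_E(M_E-2|E|)=\sum_E(M_E-|E|)^2-\sum_E|E|^2\ge\frac9{16}R^2s-\rho d>0 .$$

**Empirical Loss.** Let $\rho=1$, and draw $n=\lceil2q\log q/\eta\rceil$ independent prompts from each task. The empirical loss has the form in Lemma 3.2, with coefficients

$$\hat H_{ijk}=\frac1n\sum_{\text{prompts}}\hat G_{ij}\,(yx_k-\epsilon).$$

Each of the $mn$ summands lies in $[-\epsilon,1-\epsilon]$. By Hoeffding's inequality,

$$\mathbb P\big(|\hat H_{ijk}-H_{ijk}|>\eta\ell/2\big)\le2\exp\Big(-\frac{n\eta^2\ell}{2q}\Big)\le2d^{-6}.$$

Take a union bound over the $d(d+1)^2$ entries. With probability at least $1-1/d$, every $h_{ijk}$ changes by at most $\eta$, so (A4) still holds. The total number of prompts is $mn=O_\lambda(q^2\log d)$. ∎

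## E Proof of Theorem 3.6 (Task–Precision Trade-Off)

**Upper Bound on the Window.** Let $\bar v=\max_{k,t}v_{k,t}$. Suppose that $(\mathbf 1,A^{\rm adv})$ is a minimizer at both $\epsilon$ and $\epsilon+\delta\bar v$, where $\delta>0$. Normalize $g_j(\mathbf 1)$ to a probability vector $p_j\in\mathbb R^m$. The optimality of $A^{\rm adv}$ gives

$$\langle p_j,v_k\rangle\le\epsilon\quad(j\ne k),\qquad \langle p_k,v_k\rangle\ge\epsilon+\delta\bar v .$$

In particular, $\delta\le1$. Since $p_k-p_j\perp\mathbf 1$, the projection of $v_k/\bar v$ onto $\mathbf 1^\perp$ is nonzero. Its Euclidean norm is at most $\sqrt m$. Rescale it to a vector $n_k$ of norm $\sqrt m$. Then

$$\langle p_k-p_j,n_k\rangle\ge\delta\qquad(j\ne k).$$

For $k\in[d]$, define

$$E_k=\big\{mp_k+\tau n_k+\theta\mathbf 1+\xi:\ \tau\in[1,2],\ \theta\in[0,1],\ \xi\perp\{\mathbf 1,n_k\},\ \|\xi\|_2\le\sqrt{m\delta}\big\}.$$

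These sets are disjoint. Indeed, two representations of a point of $E_j\cap E_k$ have the same $\theta$, as the coordinate sum shows. The inequality $\|x+x'\|_2^2\ge4\langle x,x'\rangle$ would then give

$$4m\delta\ge\|m(p_k-p_j)+\tau n_k-\tau'n_j\|_2^2\ge4m(\tau+\tau')\delta\ge8m\delta .$$

The ball of radius $\sqrt{m\delta}$ in dimension $m-2$ contains a cube of side $\sqrt\delta$, so each $E_k$ has volume at least $\delta^{(m-2)/2}$. All the $E_k$ lie in the $\ell_1$ ball of radius $5m$, whose volume is $(10m)^m/m!\le(10e)^m$. Therefore $d\,\delta^{(m-2)/2}\le(10e)^m$, and $\delta\le(10e)^6d^{-2/(m-2)}$.

**Construction.** Put $n=m-2$ and $\tau=d^{-1/n}/20$. A Euclidean ball of radius $\tau\sqrt n$ in $\mathbb R^n$ has volume at most $(5\tau)^n$. A maximal $\tau\sqrt n$-separated subset of $[0,1]^n$ thus has at least $(5\tau)^{-n}=4^nd$ points.

For each point $\xi$, the pair $(\sum_i\xi_i,\sum_i\xi_i^2)$ lies in $[0,n]^2$, which is covered by $n^2\le4^n$ unit squares. Choose $d$ points whose pairs lie in one square $[c_1-1,c_1]\times[c_2-1,c_2]$. For each of them, put $a_1=c_1-\sum_i\xi_i$ and $a_2=c_2-\sum_i\xi_i^2$, both in $[0,1]$. Append the two coordinates

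$$\frac{a_1}2\pm\sqrt{\frac{1+a_2}2-\frac{a_1^2}4},$$

which have sum $a_1$ and sum of squares $1+a_2$. Finally, add $2$ to all coordinates.

We obtain $u_1,\dots,u_d\in[1,4]^m$ with a common coordinate sum $\Sigma_1$, a common squared norm $\Sigma_2$, and pairwise squared distances at least $n\tau^2$. They lie on a sphere of squared radius $\Sigma_2-\Sigma_1^2/m$, which is at least $n\tau^2/4$ because $d\ge2$.

For $\bar\epsilon=(\Sigma_2-\theta)/\Sigma_1$ with $0<\theta<n\tau^2/4$, and for distinct $j,k\in[d]$,

$$T_{kk}=\theta>0,\qquad T_{jk}=\theta-\tfrac12\|u_j-u_k\|_2^2<0,\qquad T_{0k}=\frac m{\Sigma_1}\Big(\theta-\Sigma_2+\frac{\Sigma_1^2}m\Big)<0 .$$

These values of $\bar\epsilon$ form an open interval of length at least $n\tau^2/(16m)\ge\tau^2/48$. Apply Lemma B.1, with large $\sigma$, to a closed subinterval of length $\tau^2/50$. Every feature mean is at most $4\kappa$, so the window is at least $\tau^2/200=d^{-2/(m-2)}/80000$. ∎

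## F Proof of Theorem 3.7 (Signed Weights)

For fixed $b$, the loss depends on $A$ only through the $m$ vectors $A^\top G^tb$.

**Weight Decay.** Projecting the columns of $A$ onto the span of the $G^tb$ preserves the loss. It strictly lowers the penalty unless the columns already lie in that span. Every minimizer therefore has rank at most $m$, and Lemma D.1 applies.

**Weights in $[-1,1]$.** Fix a minimizer. The columns in $[-1,1]^{d+1}$ with prescribed inner products against the $G^tb$ form a polytope. Replace each column by a vertex of its polytope. The result is still a minimizer, and each column has at most $m$ entries in $(-1,1)$.

For uniform independent signs $\sigma$, Khintchine's inequality states that $\mathbb E|\langle\sigma,x\rangle|\ge\|x\|_2/\sqrt2$ (Szarek, 1976). Hence

$$\|B\|\ge\mathbb E\|B^\top\sigma\|_1\ge d\sqrt{(d-m)/2}.\tag{A5}$$

This minimizer is robust by hypothesis. Let $F=DB$, with $D$ from Lemma C.1. Choose $s$ disjoint groups of $\lfloor d/s\rfloor$ features, and form $S$ by picking one feature from each group, uniformly and independently. Each inclusion probability is at most $2s/d\le1/(10R)$. With $X=\mathbf 1_S$ and $\bar X=\mathbb EX$,

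$$X^\top FX=(X-\bar X)^\top F(X-\bar X)+X^\top F\bar X+\bar X^\top FX-\bar X^\top F\bar X .$$

Each of the last three terms has expected absolute value at most $\|B\|/(10R)^2$.

Write $X-\bar X=\sum_{i=1}^sY_i$, where $Y_i$ is the centered indicator of the choice in group $i$. Since $\|Y_i\|_1\le2$ and the entries of $F$ lie in $[-1,1]$, we have $|Y_i^\top FY_j|\le4$. The terms with $i=j$ contribute at most $4s$. The variables $Y_i^\top FY_j+Y_j^\top FY_i$ for $i<j$ are pairwise orthogonal and bounded by $8$, so their sum has $L^2$ norm at most $6s$. Lemma C.1 now gives

$$\|B\|<80R^2s+0.24\,\|B\| .$$

Thus $\|B\|<106R^2s$. Together with (A5), this yields $d\sqrt{d-m}<150R^2s$. ∎
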